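# Distance-based Kernels on Subspaces of $L_1$: the Manhattan Distance Is the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study similarities $\varphi(\|x-y\|)$ on $\mathbb R^n$ for norms that embed isometrically in $L_1$. It is proved that if a continuous function $\varphi$ gives a positive semi-definite (p.s.d.) kernel for the Manhattan norm of $\mathbb R^n$, then it does so for every such norm in the same dimension. This determines exactly the profiles that are valid for all $n$-dimensional subspaces of $L_1$. In particular, the truncated similarity $(1-\|x-y\|)_+^{2n-1}$ is p.s.d. if and only if the norm embeds in $L_1$, and no smaller exponent works for all these norms. Both results come from a geometric fact: every one-dimensional marginal of the unit ball of such a norm is a scale mixture of the diagonal marginal of the $n$-dimensional cross-polytope. The proof triples the number of variables and obtains the required positivity from quaternionic determinants.

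## 1 Introduction

Kernel methods can use a similarity measure only if its matrices are p.s.d. A common way to build a similarity is to choose a distance and pass it through a function $\varphi$, which we call the *profile*. The choice of distance expresses what is known about the data. The choice of profile decides, among other things, whether the kernel matrix is sparse. It is usually hard to tell which pairs of choices are compatible.

Belanche, Vázquez and Vázquez (2007) raised this question for real-valued data. They proved that the truncated similarity $(1-|x-y|)_+$ is p.s.d. on the line, obtained the Canberra similarity from it by mixing, and combined the coordinates by sums and products. Applying a profile to a distance between whole vectors is a different problem, because the valid profiles then depend on the norm and on the dimension. They are completely known for the Euclidean and Manhattan norms, and for few others.

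In this paper we treat all the norms that embed isometrically in $L_1$ at once. These are exactly the norms for which $e^{-\|x-y\|}$ is a kernel. The main result is the following.

> *If $\varphi$ is continuous and $\varphi(\|x-y\|_1)$ is p.s.d. on $\mathbb R^n$, then $\varphi(\|x-y\|)$ is p.s.d. for every norm on $\mathbb R^n$ that embeds isometrically in $L_1$.*

An $n$-dimensional subspace of $L_1$ may need any number of coordinates, or infinitely many. The theorem says that this number plays no role, and that $n$ independent coordinates are already the worst case.

Section 2 reviews what is known, and Section 3 explains what the result means in practice. Section 4 introduces two auxiliary functions on a space of larger dimension. Section 5 proves the positivity statement on which everything rests. Section 6 derives the theorem on marginals (Theorem 2) and the theorem on kernels (Theorem 3).

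## 2 Kernels and similarities defined on normed spaces

For a norm on $\mathbb R^n$, let $\Phi(\|\cdot\|)$ be the set of continuous functions $\varphi:[0,\infty)\to\mathbb R$ for which $\varphi(\|x-y\|)$ is p.s.d. We write $\Phi_1^n$ for this set when the norm is $\|x\|_1=|x_1|+\dots+|x_n|$.

We call $\|\cdot\|$ an *$L_1$-norm* if $(\mathbb R^n,\|\cdot\|)$ is isometric to a subspace of $L_1$. Equivalently, it is a limit, uniformly on the unit sphere, of norms of the form

$$\|x\|=\sum_{j=1}^m|u_j^Tx|,\qquad u_j\in\mathbb R^n .\tag{1}$$

The $\ell_p$ norms with $1\le p\le2$ are of this kind, and so is every norm in the plane. Bretagnolle, Dacunha-Castelle and Krivine (1966) proved that a norm is an $L_1$-norm if and only if $e^{-r}\in\Phi(\|\cdot\|)$. The description of the classes $\Phi(\|\cdot\|)$ is the subject of old problems of Schoenberg and Eaton; see Koldobsky (2009).

Cambanis, Keener and Simons (1983) determined $\Phi_1^n$. For $n\ge2$ it consists of the non-negative multiples of the functions

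$$\varphi(r)=\mathbb E\cos\big(rR\,U/\sqrt D\big).\tag{2}$$

Here $R\ge0$ is any random variable, $U$ is one coordinate of a uniform point of $S^{n-1}$, $D$ has the beta law with parameters $\frac12,\frac{n-1}2$, and the three are independent. The truncated power $(1-r)_+^\delta$ belongs to $\Phi_1^n$ exactly when $\delta\ge2n-1$ (Berens and Xu (1997); see also Gneiting (1998)). For the Euclidean norm, $\delta\ge(n+1)/2$ is enough (Askey (1973)).

Restricting these results to a subspace shows that the norm (1) admits the profiles in $\Phi_1^m$, and hence the exponent $2m-1$. This deteriorates as $m$ grows. In the limit only the completely monotone profiles survive, and no non-zero one has compact support.

The closest earlier work that we know is that of Zastavnyi (2000), who studied truncated powers of general homogeneous functions and treated planar norms. We claim no novelty for $n\le2$. Also related is the theorem of Berg and Vignat (2008) on convolutions of Student densities. It yields formula (17) below for certain hyperplanes of $\ell_1^{n+1}$ and certain directions.

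## 3 Semantics and applicability

A distance of the form (1) compares two observations through $m$ linear features. In applications $m$ is often far larger than $n$, as with all pairwise contrasts, overlapping group totals or a large family of projections.

The kernel $(1-\|x-y\|/c)_+^\delta$ has slope $\delta/c$ at the origin and vanishes beyond distance $c$. For a prescribed slope, the radius of the support is therefore proportional to $\delta$. Replacing $2m-1$ by $2n-1$ shrinks it by a factor of about $m/n$.

For example, take positive vectors of which only the proportions matter, and let

$$\Delta(x,y)=\sum_{i<j}\Big|\log\frac{x_i}{x_j}-\log\frac{y_i}{y_j}\Big| .$$

Each term equals $2\operatorname{artanh}$ of the Canberra distance between two ratios. In logarithmic coordinates there are $n(n-1)/2$ features, and they span a space of dimension $n-1$. Restriction from the Manhattan norm gives the exponent $n(n-1)-1$. Theorem 3 shows that $(1-\Delta/c)_+^{2n-3}$ is already a kernel, for $n\ge2$ and any $c>0$.

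## 4 Two potentials attached to a sum of absolute values

In this section and the next, $d\ge1$ and

$$F_0(y)=\sum_{j=1}^m|a_j^Ty+b_j|,\qquad y\in\mathbb R^d .$$

We assume that the $a_j$ span $\mathbb R^d$, that no pair $(a_j,b_j)$ is zero, and that $r_0=\min F_0>0$. The restriction of a norm (1) to the hyperplane $x_n=1$ has this form, with $d=n-1$. The letters $C,c$ denote positive constants that do not depend on the point under consideration.

Let $\mathbb H$ be the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$, and let $V=(\operatorname{Im}\mathbb H)^d\cong\mathbb R^{3d}$. For $q\in V$ put

$$z_j=a_j^Tq+b_j\mathbf i,\qquad r_j=|z_j| .$$

Let $\Omega$ be the open set, of full measure, where all $r_j>0$. On $\Omega$ define

$$F=\sum_jr_j,\qquad G=\min_{w\in\mathbb R^d}\sum_j\frac{(a_j^Tw+b_j)^2}{r_j},\qquad M=\sum_j\frac{a_ja_j^T}{r_j}.$$

Note that $G>0$, that $F\ge r_0$, and that $F$ is comparable to $1+|q|$.

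These objects come from geometry. The matrix $M$ describes a toric hyperkähler metric (Bielawski and Dancer (2000)), and $F$ is the moment map of a circle action. The function $G$ corresponds to the moment map of the line bundle of Haydys (2008); see Hitchin (2013). The integration by parts in Section 5 is modelled on the localization of Duistermaat and Heckman (1982). None of this theory is needed below.

The first lemma is a case of the dimensional reduction of Parisi and Sourlas (1979).

**Lemma 1.** *If $\psi$ is smooth on $[0,\infty)$ and vanishes for large arguments, then*

$$\int_V\psi^{(2d)}(F)\det M\,dq=(-2\pi)^d\int_{\mathbb R^d}\psi^{(d)}(F_0(y))\,dy,$$

*and both integrals converge absolutely.*

PROOF. Write $q=y\mathbf i+y_1\mathbf j+y_2\mathbf k$ and fix $y$ and $t>0$. Then $r_j^2=(a_j^Ty+b_j)^2+\beta_j$, where $\beta_j=(a_j^Ty_1)^2+(a_j^Ty_2)^2$.

As a function of $\beta_j$, $e^{-tr_j}$ is the Laplace transform of a positive measure $\vartheta_j$ on $(0,\infty)$, of mass $e^{-t|a_j^Ty+b_j|}$. Differentiating in $\beta_j$,

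$$e^{-tr_j}=\int e^{-\omega\beta_j}d\vartheta_j(\omega),\qquad \frac t{2r_j}e^{-tr_j}=\int\omega\, e^{-\omega\beta_j}d\vartheta_j(\omega).$$

Let $M_\omega=\sum_j\omega_ja_ja_j^T$. By the Cauchy–Binet formula, $\det M_\omega$ is affine in each $\omega_j$. Hence

$$(t/2)^d\,e^{-tF}\det M=\int\det M_\omega\;e^{-y_1^TM_\omega y_1-y_2^TM_\omega y_2}\prod_jd\vartheta_j(\omega_j).$$

The integral of the right side in $y_1,y_2$ is $\pi^de^{-tF_0(y)}$. Therefore

$$\int_Ve^{-tF}\det M\,dq=(2\pi/t)^d\int_{\mathbb R^d} e^{-tF_0}dy .$$

By uniqueness of Laplace transforms, the image of the measure $\det M\,dq$ under $F$ has density $\frac{(2\pi)^d}{(d-1)!}\int_{F_0\le r}(r-F_0)^{d-1}dy$ at $r$. Now integrate by parts $d$ times. ∎

We next recall the calculus of quaternionic forms, due to Alesker (2003), Alesker and Verbitsky (2006) and Wan and Wang (2014). We verify the facts that we use.

Regard $\mathbb H^d$ as a complex space of dimension $2d$, with $\mathbb C=\mathbb R+\mathbb R\mathbf i$ acting on the right. A *form* is an element of its complex exterior algebra. We often omit the sign $\wedge$; forms of even degree commute with all forms. For $v\in\mathbb H^d$ put

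$$v'=v\mathbf j,\qquad [v]=v\wedge v' .$$

Forms of degree $2d$ are identified with complex numbers by the rule $[e_1]\cdots[e_d]=1$. The map $v\mapsto v'$ extends to an antilinear automorphism $J$ of the algebra. It fixes every $[v]$, and so it acts in degree $2d$ as complex conjugation.

**Definition 1 (positive form).** *A 2-form is positive if it is a finite sum of forms $[v]$.*

**Lemma 2.** *(a) $[v\gamma]=|\gamma|^2[v]$ for $\gamma\in\mathbb H$.*

*(b) A product of $d$ positive forms is a non-negative number.*

*(c) There is a real-linear map $H\mapsto\widehat H$ from Hermitian quaternionic matrices to 2-forms such that $\widehat{vv^*}=[v]$. In particular $\widehat H$ is positive when $H$ is p.s.d.*

PROOF. If $\gamma=\alpha+\mathbf j\beta$ with $\alpha,\beta\in\mathbb C$, then $v\gamma=v\alpha+v'\beta$ and $(v\gamma)'=v'\bar\alpha-v\bar\beta$. This gives (a).

It also gives $[v_1][v_2+v_1\gamma]=[v_1][v_2]$. Column operations therefore reduce $[v_1]\cdots[v_d]$ to a non-negative multiple of $[e_1]\cdots[e_d]$, which proves (b).

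For (c), let $[\cdot,\cdot]$ be the symmetric real-bilinear polarization of $[\cdot]$. By (a), $[v_1\gamma,v_2]=[v_1,v_2\bar\gamma]$. Hence $\widehat H=\sum_k[He_k,e_k]$ has the required property. ∎

Let $(\epsilon_\alpha)$ be a real orthonormal basis of $V\subset\mathbb H^d$, with coordinates $q^\alpha$. For a form-valued function $W$ define

$$\partial W=\sum_\alpha\epsilon_\alpha\wedge\frac{\partial W}{\partial q^\alpha},\qquad \partial'W=\sum_\alpha\epsilon_\alpha'\wedge\frac{\partial W}{\partial q^\alpha}.$$

The operator $\partial$ obeys the graded Leibniz rule and satisfies $\partial^2=0$. If $W$ is smooth, has degree $2d-1$ and has compact support, then $\int_V\partial W\,dq=0$.

For a real function $\phi$ we have $\partial\phi=\nabla\phi$ and $\partial'\phi=(\nabla\phi)'$. If its Hessian is $\sum_k\gamma_k\,v_k\otimes v_k$, with $\gamma_k\in\mathbb R$ and $v_k\in V$, then $\partial\partial'\phi=\sum_k\gamma_k[v_k]$. By Lemma 2(a), for a function $h$ on $\operatorname{Im}\mathbb H$,

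$$\partial\partial'\big(h(z_j)\big)=(\Delta h)(z_j)\,[a_j].\tag{3}$$

We shall use four 2-forms on $\Omega$:

$$X=\partial\partial'F,\qquad Y=-\partial\partial'G,\qquad P=[\nabla F],\qquad Q=[\nabla G].$$

**Lemma 3.** *On $\Omega$ we have $F\ge G$ and $X^d=2^d\,d!\det M$. The forms*

$$(F-G)X-2P\qquad\text{and}\qquad(F-G)Y-2Q$$

*are positive. For all real $\alpha,\beta$,*

$$2d\,(\alpha P+\beta Q)(\alpha X+\beta Y)^{d-1}=(F-G)(\alpha X+\beta Y)^d.\tag{4}$$

PROOF. Let $w$ be the minimizer in the definition of $G$; it depends smoothly on $q$. Put $\ell_j=a_j^Tw+b_j$ and $p=q-w\mathbf i$. Then

$$\sum_j\frac{\ell_j}{r_j}\,a_j=0,\qquad z_j=a_j^Tp+\ell_j\mathbf i .\tag{5}$$

Expanding $F=\sum_j|z_j|^2/r_j$ and using (5), we get

$$F-G=\sum_j\frac{|z_j-\ell_j\mathbf i|^2}{r_j}=p^*Mp.\tag{6}$$

Let $N=\sum_j\ell_jr_j^{-3}z_j\,a_ja_j^T$, so that $N^*=-N$. From (5) and $z_j^2=-r_j^2$,

$$\nabla F=\sum_j\frac{a_jz_j}{r_j}=Mp,\qquad \nabla G=-\sum_j\frac{\ell_j^2a_jz_j}{r_j^3},\qquad Np=(\nabla G)\,\mathbf i.\tag{7}$$

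Since $\Delta|z|=2/|z|$ in three dimensions, (3) gives $X=2\widehat M$. Using the real columns of $M^{1/2}$ we get $X^d=2^dd!\det M$.

To compute $Y$, let $g(q,w)$ be the function minimized in $G$. The Hessian of $G$ is $g_{qq}-g_{qw}g_{ww}^{-1}g_{wq}$. The first term contributes nothing to $\partial\partial'G$, by (3) and because $1/|z|$ is harmonic. Also $g_{ww}=2M$ and $\nabla_q(\partial g/\partial w_k)=-2Ne_k$. Hence

$$Y=2\sum_k[NM^{-1/2}e_k]=2\,\widehat{NM^{-1}N^*}.$$

Put $\tilde p=M^{1/2}p$. The matrix $H=|\tilde p|^2I-\tilde p\tilde p^*$ is p.s.d., and $|\tilde p|^2=F-G$. The two forms in the statement are twice the images of $M^{1/2}HM^{1/2}$ and $NM^{-1/2}HM^{-1/2}N^*$ under the map of Lemma 2(c). So they are positive.

The matrix $\tilde N=M^{-1/2}NM^{-1/2}$ is skew-Hermitian. By the quaternionic spectral theorem there is an orthonormal basis $f_k$ of $\mathbb H^d$ with $\tilde Nf_k=f_k\mathbf i\lambda_k$ and $\lambda_k$ real. Write $\tilde p=\sum f_k\gamma_k$ and $v_k=M^{1/2}f_k$. Then $F-G=\sum|\gamma_k|^2$, and

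$$X=2\sum[v_k],\quad Y=2\sum\lambda_k^2[v_k],\quad P=\Big[\sum v_k\gamma_k\Big],\quad Q=\Big[\sum v_k\mathbf i\lambda_k\gamma_k\Big].\tag{8}$$

After multiplication by $\prod_{l\ne k}[v_l]$, the form $\alpha P+\beta Q$ can be replaced by $|\gamma_k|^2(\alpha+\beta\lambda_k^2)[v_k]$. Thus both sides of (4) equal $2^dd!\,(F-G)\prod_k(\alpha+\beta\lambda_k^2)[v_k]$. ∎

Two further lemmas control the singularities. Let $E_k$ be the $k$-th elementary symmetric function of the eigenvalues of $M$, with $E_0=1$. Let $\mathcal V$ be the finite set of the squares of the minimum values of $F_0$ on the non-empty flats

$$\{y:\ a_j^Ty+b_j=0\text{ for all }j\in I\},\qquad I\subset\{1,\dots,m\}.$$

**Lemma 4.** *(a) On $\Omega$ we have $|\nabla F|\le C$, $|\nabla G|\le CG^2$, and $|X^lY^k|\le CG^{2k}E_{k+l}$ for $k+l\le d$.*

*(b) If $F$ is bounded and $F-G\to0$ along a sequence in $\Omega$, then the distance from $F^2$ to $\mathcal V$ tends to zero.*

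PROOF. We first show that

$$|\ell_j|\le CGr_j.\tag{9}$$

This is the known boundedness of weighted least squares solutions; see Stewart (1989). By (5), the numbers $\omega_j=\ell_j/(Gr_j)$ satisfy $\sum\omega_ja_j=0$ and $\sum\omega_jb_j=\sum\omega_j\ell_j=1$.

If (9) fails, there is a sequence of points along which $|\omega|\to\infty$, the sign of each $\ell_j$ is constant, and $\omega/|\omega|$ converges to a unit vector $\omega^\infty$. Then $\sum\omega_j^\infty a_j=0$ and $\sum\omega_j^\infty b_j=0$. So $\sum\omega_j^\infty\ell_j=0$ at each point of the sequence. But every term with $\omega_j^\infty\ne0$ is strictly positive, a contradiction.

(a) The gradient bounds follow from (7) and (9). By (9) and Cauchy–Schwarz, $\tilde N$ has norm at most $CG$, so $|\lambda_k|\le CG$. By (8), $X^lY^k$ is a combination, with coefficients $O(G^{2k})$, of products of $k+l$ distinct forms $[v_i]$.

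Each such product is the image under $M^{1/2}$ of a unit form of degree $2(k+l)$. The eigenvalues of $M^{1/2}$ occur twice over $\mathbb C$. The norm of the image is therefore at most the product of the $k+l$ largest eigenvalues of $M$, which is at most $E_{k+l}$.

(b) It suffices to treat subsequences along which $q$ and, by (9), all the ratios $\ell_j/r_j$ converge. By (6), $z_j-\ell_j\mathbf i\to0$. So $q\to y\mathbf i$ for some $y\in\mathbb R^d$.

Let $I=\{j:a_j^Ty+b_j=0\}$. For $j\notin I$, the ratio $\ell_j/r_j$ tends to the sign $\sigma_j$ of $a_j^Ty+b_j$. By (5), $\sum_{j\notin I}\sigma_ja_j$ lies in the span of the $a_j$ with $j\in I$. Thus $y$ is a critical point of the convex function $F_0$ on the flat of $I$, and hence a minimizer there. Finally $F^2\to F_0(y)^2\in\mathcal V$. ∎

**Lemma 5.** *Let $W$ be a smooth form of degree $2d-1$ on $\Omega$ with $|W|\le CF^{-2d-1}E_{d-1}$. If $\operatorname{Re}\partial W\le h$ for an integrable function $h$, then $\int_Vh\ge0$.*

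PROOF. Let $\zeta_0$ be smooth, with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put

$$\zeta=\zeta_0(|q|/R)\prod_{a_j\ne0}\big(1-\zeta_0(r_j/\varepsilon)\big).$$

This function has compact support in $\Omega$. Since $\int\partial(\zeta W)=0$, we get $\int\zeta h\ge-C\int|\nabla\zeta||W|$.

By Cauchy–Binet, $E_{d-1}$ is bounded by a constant times a sum of products $\prod_{j\in I}r_j^{-1}$, over sets $I$ of $d-1$ indices with independent $a_j$. Take the corresponding $z_j\in\mathbb R^3$ as coordinates. We see that $E_{d-1}$ is locally square integrable and that $\int_{|q|\le2R}E_{d-1}\le CR^{2d+1}$ for $R\ge1$.

Each $1/r_j$ is also locally square integrable, so $E_{d-1}/r_j$ is locally integrable. Hence the cutoffs near $r_j=0$ contribute a quantity that tends to zero with $\varepsilon$. The cutoff at infinity contributes $O(1/R)$. Let $\varepsilon\to0$ and then $R\to\infty$. ∎

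## 5 The positivity theorem

Put $s=d-1$. For $\tau>0$ and a function $\chi$ on $(0,\infty)$, define

$$\pi_\tau(r)=r(\tau-r^2)^s,\qquad \psi_\chi(r)=\int_{r^2}^\infty\chi(\tau)\,\pi_\tau(r)\,d\tau .$$

**Theorem 1.** *If $\chi\ge0$ is smooth and has compact support in $(0,\infty)\setminus\mathcal V$, then*

$$(-1)^d\int_{\mathbb R^d}\psi_\chi^{(d)}(F_0(y))\,dy\ge0 .$$

PROOF. Write $\psi=\psi_\chi$. By Lemmas 1 and 3, it is enough to show that $\int_V\psi^{(2d)}(F)X^d\ge0$. We shall write the integrand as a divergence plus a non-negative function. In the first three steps we work where $F>G$.

*First step: a divergence formula.* Let $D_F,D_G$ be the partial derivatives of a function of $(F,G)$, and let

$$\square=XD_F^2-YD_G^2 .$$

Here $X$ and $Y$ are treated as constants, which is legitimate because $\partial X=\partial Y=0$. For a smooth real function $\Psi(F,G)$ put $\Xi=\square^s\Psi$ and

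$$\Gamma[\Psi]=(D_F\Xi)\,\partial'F-(D_G\Xi)\,\partial'G .$$

Then

$$\partial\Gamma[\Psi]=(XD_F+YD_G+PD_F^2-QD_G^2)\,\Xi+(D_FD_G\Xi)(\partial G\,\partial'F-\partial F\,\partial'G).$$

The last term changes sign under $J$, so it is purely imaginary. The other terms are real. Identity (4) is polynomial in $\alpha,\beta$, so we may substitute $\alpha=D_F^2$ and $\beta=-D_G^2$. We obtain

$$2d\operatorname{Re}\partial\Gamma[\Psi]=(F-G)\,\square^d\Psi+2d\,(XD_F+YD_G)\,\square^{d-1}\Psi=\square^d\big((F-G)\Psi\big).$$

Apply this to

$$\Psi_*=\frac{\psi(F)}{F-G},\qquad\Psi_\tau=\frac{\pi_\tau(F)}{F-G}.$$

For $\Psi_*$ the right side is $\psi^{(2d)}(F)X^d$. For $\Psi_\tau$ it is zero, because $\pi_\tau$ has degree $2d-1$. Now define

$$u=FG,\qquad W_1=\Gamma[\Psi_*]-\int_u^\infty\chi(\tau)\,\Gamma[\Psi_\tau]\,d\tau,\qquad\Theta=-\Gamma[\Psi_\tau]\Big|_{\tau=u}.$$

It follows that

$$\operatorname{Re}\partial W_1=\frac1{2d}\,\psi^{(2d)}(F)X^d-\chi(u)\operatorname{Re}(\partial u\wedge\Theta).\tag{10}$$

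*Second step: computation of $\Theta$.* Let $\nu=2d-1$. For a polynomial $\pi$ of degree at most $\nu$,

$$(\alpha D_G-\beta D_F)^\nu\,\frac{\pi(F)}{F-G}=\frac{\nu!\,(\alpha+\beta)^\nu}{(F-G)^{2d}}\;\pi\Big(\frac{\alpha F+\beta G}{\alpha+\beta}\Big).$$

To see this, restrict the function to the line $(F-\beta\varepsilon,\,G+\alpha\varepsilon)$. It becomes a polynomial in $\varepsilon$ of degree less than $\nu$, plus a simple pole at $\varepsilon=(F-G)/(\alpha+\beta)$. Only the pole survives $\nu$ differentiations.

Let $\gamma_j$ be the coefficient of $\alpha^j\beta^{\nu-j}$ in

$$(\alpha F+\beta G)\big(\tau(\alpha+\beta)^2-(\alpha F+\beta G)^2\big)^s.\tag{11}$$

Then $D_G^j(-D_F)^{\nu-j}\Psi_\tau=j!\,(\nu-j)!\,\gamma_j/(F-G)^{2d}$. Consequently

$$-\Gamma[\Psi_\tau]=\sum_{k+l=s}\binom sk\frac{(2k)!\,(2l)!}{(F-G)^{2d}}\,X^l(-Y)^k\Big((2l+1)\gamma_{2k}\,\partial'F+(2k+1)\gamma_{2k+1}\,\partial'G\Big).\tag{12}$$

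When $\tau=FG$, the polynomial (11) equals $(F-G)^s(\alpha F+\beta G)(\beta^2G-\alpha^2F)^s$. Thus

$$\gamma_{2k}=(F-G)^s\binom sk(-F)^kG^{l}\cdot G,\qquad\gamma_{2k+1}=(F-G)^s\binom sk(-F)^kG^l\cdot F .$$

Introduce the notation

$$A=GX,\quad B=FY,\quad\eta=G\,\partial F-F\,\partial G,\quad g=(F-G)^{-d-1},\quad\kappa=4^s(s!)^2,$$

and $c_k=4^{-k}\binom{2k}k$. We have $2G\,\partial'F=\partial'u+\eta'$ and $2F\,\partial'G=\partial'u-\eta'$. Formula (12) becomes

$$\Theta=\kappa g\sum_{k+l=s}c_kc_l\,A^lB^k\big((s+1)\,\partial'u+(l-k)\,\eta'\big).$$

The generating function of the numbers $c_kc_l$ is $T=\big((1-A)(1-B)\big)^{-1/2}$, regarded as a formal series in $A,B$. It satisfies

$$(1+AD_A+BD_B)T=\Big(1-\frac{A+B}2\Big)T^3,\qquad(AD_A-BD_B)T=\frac{A-B}2\,T^3 .$$

Let $H_k$ be the homogeneous part of degree $k$ of $T^3$, with $H_{-1}=0$. It has non-negative coefficients. Writing $H=H_{s-1}(A,B)$, we conclude that

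$$\Theta=\kappa g\Big(\Big(H_s-\frac{A+B}2H\Big)\partial'u+\frac{A-B}2\,H\,\eta'\Big).\tag{13}$$

*Third step: completion to a positive form.* Put $Z=gH\,\partial'u\wedge\eta'$ and

$$\rho=\frac{F+G}{F-G},\qquad\theta=\frac\eta{2u},\qquad\omega=\frac{[\eta]}{4u}.$$

Let $\equiv$ denote equality modulo multiples of the 1-form $\partial u$. Then $\partial F\equiv F\theta$ and $\partial G\equiv-G\theta$. Therefore

$$\partial A\equiv-\theta A,\qquad\partial B\equiv\theta B,\qquad\partial g\equiv-(d+1)\rho g\,\theta,$$

$$\partial\partial'u\equiv A-B-\theta\wedge\eta',\qquad\partial\eta'\equiv A+B-\theta\wedge\partial'u .$$

With $L=(d+1)\rho H+AD_AH-BD_BH$, the Leibniz rule gives

$$\partial Z\equiv-gL\;\theta\wedge\partial'u\wedge\eta'+gH(A-B)\,\eta'-gH(A+B)\,\partial'u .$$

Also $\partial u\wedge\theta\wedge\partial'u\wedge\eta'=-2\,[\partial u]\,\omega$. Comparing with (13), we find

$$\frac1\kappa\,\partial u\wedge\Theta-\frac12\,\partial u\wedge\partial Z=g\,[\partial u]\,(H_s-\omega L).\tag{14}$$

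The relation $(1-A)D_AT^3=\frac32T^3$ gives $D_AH_s=(AD_A+\frac32)H$, and likewise $D_BH_s=(BD_B+\frac32)H$. By Euler's identity,

$$(D_A+D_B)H_s=(d+1)H,\qquad(D_A-D_B)H_s=AD_AH-BD_BH .$$

So $L=(\rho+1)D_AH_s+(\rho-1)D_BH_s$. As $\omega^2=0$, Taylor's formula is exact at first order:

$$H_s-\omega L=H_s\big(A-(\rho+1)\omega,\ B-(\rho-1)\omega\big).$$

Multiplication by $[\partial u]$ annihilates $\partial u$ and $\partial'u$. Hence $[\partial u]P=[\partial u][\eta]/(4G^2)$ and $[\partial u]Q=[\partial u][\eta]/(4F^2)$, that is,

$$(\rho+1)\,\omega\,[\partial u]=\frac{2G}{F-G}\,P\,[\partial u],\qquad(\rho-1)\,\omega\,[\partial u]=\frac{2F}{F-G}\,Q\,[\partial u].$$

The right side of (14) is therefore $g\,[\partial u]\,H_s(\tilde A,\tilde B)$, where

$$\tilde A=G\Big(X-\frac{2P}{F-G}\Big),\qquad\tilde B=F\Big(Y-\frac{2Q}{F-G}\Big).$$

These two forms are positive by Lemma 3. By Lemma 2(b), $[\partial u]\,H_s(\tilde A,\tilde B)\ge0$.

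Finally let $W_2=\chi(u)\,\partial u\wedge Z$, so that $\partial W_2=-\chi(u)\,\partial u\wedge\partial Z$. Put $W=W_1-\frac\kappa2W_2$. From (10) and (14) we get the main identity:

$$\operatorname{Re}\partial W=\frac1{2d}\,\psi^{(2d)}(F)X^d-\kappa\,\chi(u)\,g\,[\partial u]\,H_s(\tilde A,\tilde B)\ \le\ \frac1{2d}\,\psi^{(2d)}(F)X^d.\tag{15}$$

*Fourth step: integration.* Suppose that, at some point, the interval $[u,F^2]$ misses the support of $\chi$. In the formula for $\psi$ near the value $F$, the lower limit of integration can then be frozen at the value $u$. So $\psi$ is a polynomial of degree at most $2d-1$ near $F$, and $W_1$, $W_2$, $\chi(u)$ and $\psi^{(2d)}(F)$ all vanish at that point.

This happens whenever $u$ lies to the right of the support. It also happens whenever $F-G<\varepsilon$, for a fixed small $\varepsilon>0$. Indeed, if $u$ is bounded and $F-G<\varepsilon$, then $F$ is bounded. The interval has length $F(F-G)$, and by Lemma 4(b) it lies close to $\mathcal V$.

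Thus $W$ extends by zero to a smooth form on $\Omega$, and the inequality in (15) holds on all of $\Omega$. On the support of $W$ we have $G\le C/F$ and $F-G\ge\varepsilon$. Since $G$ is bounded there, we also have $F-G\ge cF$.

It remains to check the bound required in Lemma 5. The term $\Gamma[\Psi_*]$ vanishes for large $F$, and is $O(E_{d-1})$ by Lemma 4(a).

In (11), the coefficient $\gamma_j$ has degree at most $j$ in $F$, and each of its monomials has odd total degree in $(F,G)$. Since $G\le C/F$, this gives $|\gamma_{2k}|\le CF^{2k-1}$ and $|\gamma_{2k+1}|\le CF^{2k+1}$, uniformly for $\tau$ in the support of $\chi$. Lemma 4(a) and (12) now give $|W_1|\le CF^{-2d-1}E_{d-1}$.

If $d=1$ then $W_2=0$. If $d\ge2$, Lemma 4(a) gives $|\partial u|,|\eta|\le C/F$ and $|H|\le CF^{2-d}E_{d-2}$. The eigenvalues of $M$ are at least $c/F$, so $E_{d-2}\le CFE_{d-1}$. Hence $|W_2|\le CF^{-2d-1}E_{d-1}$ as well.

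The right side of (15) is integrable by Lemma 1. By Lemma 5 its integral is non-negative. ∎

## 6 Kernels defined on real vectors

We now return to norms on $\mathbb R^n$. Let $K_1$ be the cross-polytope $\{\|x\|_1\le1\}$, and let $|\cdot|$ denote volume when applied to a body.

**Theorem 2.** *Let $\|\cdot\|$ be an $L_1$-norm on $\mathbb R^n$ with unit ball $K$, and let $\xi\in\mathbb R^n$. There is a positive measure $\mu$ on $[0,\max_K\xi^Tx]$, of mass $|K|/|K_1|$, such that*

$$\int_{\mathbb R^n}h(\|x\|)\,e^{i\xi^Tx}dx=\int\Big(\int_{\mathbb R^n}h(\|x\|_1)\,e^{ia(x_1+\dots+x_n)}dx\Big)d\mu(a)\tag{16}$$

*for every measurable $h$ with $\int_0^\infty|h(r)|r^{n-1}dr<\infty$. In particular, for all $t>0$,*

$$\int_{\mathbb R^n}e^{-t\|x\|}e^{i\xi^Tx}dx=\int\Big(\frac{2t}{t^2+a^2}\Big)^nd\mu(a).\tag{17}$$

PROOF. If $n=1$ or $\xi=0$, a point mass will do. Assume $n\ge2$ and $\xi\ne0$, and let $I(t)$ be the left side of (17).

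*First step: formula (17) for a norm of the form (1).* After a linear change of variables, $\xi^Tx=x_n$. Let $d=n-1$ and $F_0(y)=\|(y,1)\|$, so that $1/r_0=\max_K\xi^Tx$. By homogeneity,

$$I(t)=2\operatorname{Re}\int_0^\infty\!\!\int_{\mathbb R^d}x_n^d\,e^{-x_n(tF_0(y)-i)}dy\,dx_n=2\,d!\int_{\mathbb R^d}\operatorname{Re}\,(tF_0(y)-i)^{-d-1}dy .$$

For $\chi_t(\tau)=(1+t^2\tau)^{-n}$, a beta integral gives

$$\psi_{\chi_t}(r)=\frac{r}{d\,t^{2d}(1+t^2r^2)}=\frac1{d\,t^{2d+1}}\operatorname{Re}\frac1{tr-i}.$$

Therefore

$$I(t)=2d\,t^n\,\mathcal L(\chi_t),\qquad\text{where}\quad\mathcal L(\chi)=(-1)^d\int_{\mathbb R^d}\psi_\chi^{(d)}(F_0(y))\,dy.\tag{18}$$

The polynomial $\pi_\tau$ vanishes to order $d-1$ at $r=\sqrt\tau$. So, for $\chi=\chi_t$ and for smooth $\chi$ of compact support,

$$(-1)^d\psi_\chi^{(d)}(r)=2^d(d-1)!\,r^{d+1}\chi(r^2)+(-1)^d\int_{r^2}^\infty\chi(\tau)\,\pi_\tau^{(d)}(r)\,d\tau .$$

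Here $|\pi_\tau^{(d)}(r)|\le C\tau^{(d-1)/2}$ for $0\le r\le\sqrt\tau$. It follows that $\mathcal L(\chi)=\int\chi\,d\sigma$, where $\sigma$ is a locally finite signed measure on $[r_0^2,\infty)$. It is the sum of two parts:

- the image of the positive measure $2^d(d-1)!\,F_0^{d+1}dy$ under $F_0^2$;
- an absolutely continuous measure whose density is $O(\tau^{d-1/2})$.

The function $\chi_t$ is integrable against both parts.

By Theorem 1, $\sigma$ is non-negative outside the finite set $\mathcal V$. On $\mathcal V$ only the first part has mass. Hence $\sigma\ge0$.

Substitute $\tau=a^{-2}$ in (18). This gives (17), with $\mu$ the image of $2^{1-n}d\,\tau^{-n}\,d\sigma(\tau)$, which is a positive measure on $[0,1/r_0]$. Multiply (17) by $t^n$ and let $t\to\infty$. We obtain $n!\,|K|=2^n\mu([0,\infty))$, which is the stated mass.

*Second step: general $L_1$-norms.* Approximate the norm by norms of the form (1). The left sides of (17) converge by dominated convergence. The measures have convergent masses and lie in intervals with convergent endpoints. Any weak limit point therefore satisfies (17) and has the stated mass and support.

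*Third step: general $h$.* Formula (17) is the case $h(r)=e^{-tr}$ of (16). For $h=\mathbf 1_{[0,R]}$, both sides of (16) are continuous functions of $R$ with polynomial growth. By (17) they have the same Laplace transform in $R$, so they are equal. Both sides are continuous in $h\in L_1(r^{n-1}dr)$, and step functions are dense in that space. ∎

**Theorem 3.** *For a norm on $\mathbb R^n$, the following are equivalent:*

*(a) it embeds isometrically in $L_1$;*

*(b) $\Phi_1^n\subset\Phi(\|\cdot\|)$;*

*(c) $(1-\|x-y\|)_+^\delta$ is p.s.d. for every $\delta\ge2n-1$;*

*(d) $(1-\|x-y\|)_+^\delta$ is p.s.d. for some $\delta>0$.*

*In particular, the continuous profiles that are valid for all $L_1$-norms on $\mathbb R^n$ are exactly those of $\Phi_1^n$.*

PROOF. (a) ⇒ (b). Let $\varphi\in\Phi_1^n$, which is necessarily bounded, and put $h(r)=\varphi(r)e^{-\varepsilon r}$. The function $h(\|x\|_1)$ is positive definite, being a product of two such functions. It is also continuous and integrable, so its Fourier transform is non-negative.

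By (16), the Fourier transform of $h(\|x\|)$ is non-negative at every $\xi$. Thus $h\in\Phi(\|\cdot\|)$. Let $\varepsilon\to0$.

(b) ⇒ (c). We recall why these profiles lie in $\Phi_1^n$. The Dirichlet integral gives

$$\frac{(1-\|x-y\|_1)_+^{2n-1}}{(2n-1)!}=\int_{t_j\ge0,\ \sum t_j=1}\ \prod_{j=1}^n\big(t_j-|x_j-y_j|\big)_+\,dt_1\cdots dt_{n-1}.$$

Every factor is a one-dimensional truncated kernel, as in Belanche et al. (2007), so the integral is p.s.d. For $\delta>2n-1$, the profile $(1-r)_+^\delta$ is a positive multiple of $\int_0^1(t-r)_+^{2n-1}(1-t)^{\delta-2n}dt$.

(c) ⇒ (d) is immediate.

(d) ⇒ (a). Rescaling and taking products shows that $(1-r/(\delta k))_+^{\delta k}\in\Phi(\|\cdot\|)$ for every integer $k\ge1$. In the limit, $e^{-r}\in\Phi(\|\cdot\|)$. The theorem of Bretagnolle et al. (1966) quoted in Section 2 gives (a).

The last assertion follows because $\|\cdot\|_1$ is itself an $L_1$-norm. ∎

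The exponent in (c) cannot be lowered. This is known (Berens and Xu (1997)), and we include the short argument.

**Proposition 1.** *If $\delta>0$ and $(1-r)_+^\delta\in\Phi_1^n$, then $\delta\ge2n-1$.*

PROOF. The function $R\mapsto\int(R-\|x\|_1)_+^\delta\,e^{i(x_1+\dots+x_n)}dx$ is non-negative. Its Laplace transform is a positive multiple of $\Lambda(t)=t^{n-\delta-1}(1+t^2)^{-n}$. Hence $|\Lambda(t+i)|\le\Lambda(t)$ for $t>0$. As $t\to0$, the left side has order $t^{-n}$ and the right side has order $t^{n-\delta-1}$. ∎

Theorem 2 also has a direct geometric reading.

**Corollary 1.** *Let $U$ be uniform in the unit ball of an $L_1$-norm on $\mathbb R^n$, and let $\xi\ne0$. Let $T$ be the sum of the coordinates of a uniform point of $K_1$. Then $\xi^TU$ has the law of $ST$, for a bounded random variable $S\ge0$ independent of $T$. Consequently, for $0<p<q$,*

$$\frac{(\mathbb E|\xi^TU|^q)^{1/q}}{(\mathbb E|\xi^TU|^p)^{1/p}}\ \ge\ \frac{(\mathbb E|T|^q)^{1/q}}{(\mathbb E|T|^p)^{1/p}},$$

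*with equality for the cross-polytope and $\xi=(1,\dots,1)$.*

PROOF. Let $S$ have the law of $\mu$, normalized to mass one. Formula (16) with $h=\mathbf 1_{[0,R]}$ says that $\xi^TU$ and $ST$ have the same characteristic function. The inequality follows from $(\mathbb ES^q)^{1/q}\ge(\mathbb ES^p)^{1/p}$. ∎

## 7 Conclusions

Among the $n$-dimensional subspaces of $L_1$, the Manhattan space has the smallest class of distance-based kernels. For $n\ge2$, the profiles that can be used with every such distance are therefore exactly the non-negative multiples of the functions (2). Any criterion for membership in $\Phi_1^n$ now applies to all these norms, including $\ell_p^n$ for $1\le p\le2$. In particular, the truncated similarity on the line has a counterpart $(1-\|x-y\|)_+^{2n-1}$ for every norm for which some truncated power is a kernel, and $2n-1$ is the least exponent with this property.

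The results do not determine the full class $\Phi(\|\cdot\|)$ of an individual norm, which can be larger than $\Phi_1^n$. The proof also uses homogeneity. It leaves open whether the exponent $2n-1$ suffices for sums of truncated distances $\min\{1,|u_j^T(x-y)|\}$ over linearly dependent features.
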